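\documentclass[conference]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\def\cC{\mathcal{C}}
\def\cE{\mathcal{E}}
\def\cD{\mathcal{D}}
\def\F{\mathbb{F}}
\def\E{\mathbb{E}}
\def\RM{\mathrm{RM}}
\newcommand{\defn}{\mathrel{\stackrel{\Delta}{=}}}

\title{Multi-Terminal Packing and Covering Lemmas\\ for Reed--Muller Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Packing and covering lemmas are proved for Reed--Muller (RM) parity-check matrices shared by any fixed number $m$ of terminals. The setting is an arbitrary discrete memoryless source $(X,Y)$ with $X\in\F_p^m$ and $p$ prime. Each component of $X^n$ is hashed by the parity-check matrix of an RM code whose rate has a limit in $(0,1)$. It is shown that the entropy of the resulting syndrome $S$ given $Y^n$ is $n\min_V\Phi(V)+o(n)$, where $V$ runs over the subspaces of $\F_p^m$ and $\Phi$ is a single-letter function. No nested linear codes of the same rates give a larger value. If $V=0$ is the only minimizer, then $X^n$ can be recovered from $(S,Y^n)$ with block error probability at most $\exp(-n^{1/2-o(1)})$. If $V=\F_p^m$ is the only minimizer, then $S$ is uniform and independent of $Y^n$ up to a divergence obeying the same bound. It follows that RM codes can replace random nested linear codes, and, after a symbolwise relabeling, random binning, in a general class of schemes for acyclic networks. Examples are the Marton and Han--Kobayashi schemes, wiretap coding with strong secrecy, and compute--forward. No claim is made about encoding or decoding complexity.
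\end{abstract}

\section{Introduction}

Most achievability proofs in network information theory use the code only through a packing lemma and a covering lemma \cite{EGK}. Ar{\i}kan \cite{Arikan} proposed to find such lemmas for polar codes, so that the existing proofs could be carried over. As a first step, he conditioned an i.i.d.\ word on its syndrome $S$ under a fixed parity-check matrix and showed that the constraint costs a rate penalty $\frac1nI(S;Y^n)$. The penalty vanishes for a polar code on the binary-input channel for which the code was designed. Covering and the case of several terminals were left open.

Two difficulties arise in a network. One matrix must serve several joint distributions at once, and terminals that share a matrix have algebraically dependent syndromes. The goal of this paper is to show that both are overcome by keeping the polar transform and choosing the frozen set by row weight, that is, by using Reed--Muller (RM) codes. For discrete memoryless sources, prime fields, a fixed number of terminals, and rates bounded away from $0$ and $1$, we prove that RM codes have the packing and covering regions of random nested linear codes. No interleaver, outer code, or expurgation is used. The encoders and decoders we analyze are not claimed to be efficient.

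RM codes are known to achieve capacity on erasure channels \cite{KKMPSU} and on binary-input symmetric channels, in bit error \cite{RP} and in block error \cite{AS}. Symbol-error results for non-binary symmetric channels are given in \cite{RPq,AS2}. The closest earlier result is that of Abdelhadi, Sandon, Abbe, and Urbanke \cite{ASAU}, who found the decoding region of two binary RM codes under correlated additive noise. Apart from the error exponent, this is the case $p=m=2$, $A=0$, $Y$ constant of Theorem~\ref{Thm:Packing} below. On the covering side, Pathegama and Barg \cite{PB} proved strong secrecy for RM codes over binary symmetric channels at rates below the secrecy capacity, and raised the question of attaining it \cite{PB2}. Other approaches to universality and to networks combine several point-to-point codes into a larger one \cite{HU,Lego}.

Sect.~\ref{Sect:Standard} reviews the random-coding benchmark and states the results. Sect.~\ref{Sect:Constraints} develops tools that apply to any parity-check matrix, and Sect.~\ref{Sect:RM} specializes them to RM codes. Sect.~\ref{Sect:Networks} carries out the translation of coding theorems. Sect.~\ref{Sect:Summary} is a summary.

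\section{Standard random-coding bounds}\label{Sect:Standard}

Fix a prime $p$ and let $G=\F_p^m$. Logarithms and entropies are to base $p$. A \emph{source} is a pair $(X,Y)$ of finite-valued random variables with $X\in G$, and $(X^n,Y^n)$ denotes $n$ independent copies of it. For a subspace $V\subseteq G$, we write $X/V$ for $X$ modulo $V$, and apply this symbolwise to words.

Terminal $j$ has a linear code $\cC_j\subseteq\F_p^n$ of redundancy $r_j=1-\frac1n\dim\cC_j$. We assume that the codes are nested, i.e., totally ordered by inclusion. We regard $\cC=\cC_1\times\cdots\times\cC_m$ as a subspace of $G^n$. The syndromes of the $m$ terminals together form $S=X^n \bmod \cC$.

In a suitable basis of $\F_p^n$, the $j$th syndrome consists of the first $nr_j$ coordinates of the $j$th component of $X^n$. Hence the image of $V^n$ in $G^n/\cC$ has dimension $n\,r(V)$, where
\begin{equation}
r(V)\defn\int_0^1\dim V_{\{j:\,r_j>t\}}\,dt
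\end{equation}
and $V_J$ is the projection of $V$ on the coordinates in $J$. Define
\begin{equation}
\Phi(V)\defn H(X/V\,|\,Y)+r(V).
\end{equation}
Given $X^n/V$, the syndrome takes at most $p^{nr(V)}$ values. So all nested linear codes satisfy
\begin{equation}\label{Eq:Upper}
\tfrac1nH(S|Y^n)\le\min_V\Phi(V).
\end{equation}

When the parity checks are the leading rows of a common random matrix, two words whose difference has entries spanning $V$ have the same syndrome with probability $p^{-nr(V)}$. The usual first-moment argument then shows that $X^n$ is decodable if $0$ is the only minimizer of $\Phi$; see \cite{Lim} for bounds of this type. A second-moment argument shows that $S$ is nearly uniform given $Y^n$ if $G$ is the only minimizer. These two facts are the benchmark. We will not use them in the proofs.

Now let $n=p^\ell$. The code $\RM(d,\ell)$ consists of the functions $\F_p^\ell\to\F_p$ given by polynomials of total degree at most $d$. For $p=2$, its syndrome is a subset of the coordinates of the polar transform, namely those belonging to rows of weight less than $2^{\ell-d}$. In the three theorems that follow, $\cC_j=\RM(d_j,\ell)$.

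\begin{theorem}\label{Thm:Entropy}
For every source and every subspace $A\subseteq G$,
\begin{align}
\tfrac1nH(S|Y^n)&=\min_V\Phi(V)+O(\eta),\label{Eq:Entropy}\\
\tfrac1nH(X^n/A\,|\,S,Y^n)&=\min_{V\subseteq A}\Phi(V)-\min_V\Phi(V)+O(\eta),\label{Eq:Equiv}
\end{align}
where $\eta=\ell^{-1/2}\log\ell$, $\ell\ge2$, and the implied constants depend only on $p$ and $m$.
\end{theorem}

Applying \eqref{Eq:Entropy} with and without $Y$ gives the rate penalty $\frac1nI(S;Y^n)$ for every source. For one terminal it is $\min\{r_1,H(X)\}-\min\{r_1,H(X|Y)\}+o(1)$.

In the next two theorems the source is fixed, $\ell\to\infty$, each redundancy tends to a limit in $(0,1)$, and the hypotheses on $\Phi$ refer to these limits. We call a quantity \emph{negligible} if it is at most $\exp(-n^{1/2-o(1)})$.

\begin{theorem}[Packing]\label{Thm:Packing}
If $\Phi(V)>\Phi(A)$ for all $V\supsetneq A$, then $X^n/A$ can be recovered from $(S,Y^n)$ with negligible block error probability.
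\end{theorem}

\begin{theorem}[Covering]\label{Thm:Covering}
If $\Phi(V)>\Phi(G)$ for all $V\ne G$, then $\log|G^n/\cC|-H(S|Y^n)$ is negligible. In particular, so is the unnormalized penalty $I(S;Y^n)$.
\end{theorem}

These results determine both regions up to their boundaries. If all minimizers of $\Phi$ lie in $A$, then Theorem~\ref{Thm:Packing}, applied to a maximal minimizer, shows that $X^n/A$ is decodable. If none lies in $A$, then \eqref{Eq:Equiv} shows that it is not. If $G$ is not a minimizer, covering fails by \eqref{Eq:Upper}.

\section{Coding under parity-check constraints}\label{Sect:Constraints}

In this section $\cC$ is any subspace of $G^n$. The two quantities to be bounded are
\begin{equation*}
\Gamma\defn H(X^n|S,Y^n),\qquad \Delta\defn\log|G^n/\cC|-H(S|Y^n).
\end{equation*}
The MAP error probability is at most $\Gamma\ln p$.

Let $C$ be uniform on $\cC$ and independent of the source, and put $Z_i=(C_i+X_i,Y_i)$. Thus $Z=(Z_i)$ is the output of a memoryless channel with input $C$, which we call the channel of the source. Given $(X^n,Y^n)$, the word $C+X^n$ is uniform on the coset $S$. Therefore
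\begin{equation}\label{Eq:Channel}
\Gamma=H(C|Z),\qquad \Delta=nm-H(C+X^n|Y^n).
\end{equation}
We write $Z_{\sim i}$ for all outputs other than $Z_i$.

Two perturbations of the source will be used, each with a parameter $\epsilon\in(0,1)$. In the \emph{erased} source, with probability $\epsilon$, $X$ is replaced by a uniform symbol and $Y$ by an erasure mark. In the \emph{disclosed} source, with probability $\epsilon$, the value of $X$ is appended to $Y$. We mark their quantities by the superscripts $-$ and $+$, respectively.

\subsection{Concentration of the syndrome probability}

The first lemma is a one-sided relative of \cite[Lemma~2]{Arikan} that allows zero probabilities in the source.

\begin{lemma}\label{Lemma:Conc}
For a fixed source, all large $n$, and every $\cC$,
\begin{equation*}
P\bigl\{\log P(S|Y^n)>n^{0.9}-H(S|Y^n)\bigr\}\le\exp(-n^{0.6}).
\end{equation*}
\end{lemma}

\begin{proof}
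Suppose that the event has a larger probability, and let $(\tilde X^n,\tilde Y^n)$ have the law of the source conditioned on it. Marton's inequality \cite{Marton} states that a law at divergence $D$ nats from a product law can be coupled to it with expected Hamming distance at most $\sqrt{nD/2}$. Here $D\le n^{0.6}$, so Fano's inequality at each position gives
\begin{equation*}
H(\tilde Y^n|Y^n)+H(X^n-\tilde X^n)=O(n^{0.8}\log n).
\end{equation*}
By linearity, $S$ is determined by $X^n-\tilde X^n$ and the syndrome $\tilde S$ of $\tilde X^n$. Hence $H(S|Y^n)\le H(\tilde S|\tilde Y^n)+O(n^{0.8}\log n)$. But for each value of $\tilde Y^n$, the variable $\tilde S$ takes at most $p^{H(S|Y^n)-n^{0.9}}$ values. This is a contradiction for large $n$.
\end{proof}

\subsection{From small to negligible entropies}

Let $|c|$ denote the number of non-zero positions of $c\in G^n$. We say that a sequence of codes is \emph{thin up to} $w=w_n$ if, for each fixed $\theta\in(0,1)$, the sum of $\theta^{|c|}$ over the codewords with $0<|c|\le w$ is negligible. The use of low-weight counts to pass from bit error to block error goes back to \cite{KKMPU,AS}. The next lemma gives an entropy form of this step, together with its dual.

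\begin{lemma}\label{Lemma:Amplify}
Fix a source and $\epsilon$, and let $w\ge n^{0.95}$.

(i) Suppose that distinct inputs to the channel of the source have distinct output laws. If $\cC$ is thin up to $w$ and $\Gamma^-=o(w)$, then $\Gamma$ is negligible.

(ii) Suppose that no non-zero linear form in $X$ is a function of $Y$. If $\cC^\perp$ is thin up to $w$ and $\Delta^+=o(w)$, then $\Delta$ is negligible.
\end{lemma}

\begin{proof}
(i) Pass each input through two independent copies of the channel. Erase the first output $Z_i'$ with probability $\epsilon$ and the second output $Z_i''$ with probability $1-\epsilon$. For every law of a single input $U$,
\begin{equation*}
I(U;Z_i',Z_i'')\le I(U;Z_i')+I(U;Z_i'')=I(U;Z_i).
\end{equation*}
The identity $I(C;Z)=I(C;Z_{\sim i})+I(C_i;Z_i|Z_{\sim i})$ holds whatever channels are used at the other positions. Replacing one position at a time, we get $\Gamma\le H(C|Z',Z'')$.

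The posterior probability of the transmitted word given $Z'$ is $P(X^n|Y^n)/P(S|Y^n)$, evaluated for the erased source. By Hoeffding's inequality for the numerator and Lemma~\ref{Lemma:Conc} for the denominator, it is at least $p^{-L}$, where $L=\Gamma^-+2n^{0.9}=o(w)$, except with negligible probability. List the at most $p^L$ codewords with posterior at least $p^{-L}$, and choose among them by maximum likelihood from $Z''$.

Let $\theta<1$ be the largest Bhattacharyya coefficient between two distinct inputs of the second channel. Given $C$, the list is independent of $Z''$. So, when the list contains $C$, the choice is wrong with probability at most
\begin{equation}\label{Eq:Union}
\sum_{c\in\cC:\,0<|c|\le w}\theta^{|c|}+p^L\theta^w,
\end{equation}
which is negligible. By Fano's inequality, so is $H(C|Z',Z'')$.

(ii) Let $(X',Y')$ and $(X'',Y'')$ be independent disclosed sources with parameters $\epsilon$ and $1-\epsilon$. For any $U$ independent of them, data processing gives $I(X';U+X'+X''|Y',Y'')\le I(X';U+X'|Y')$. Equivalently,
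\begin{align*}
H(U&+X'+X''|Y',Y'')\\
&\le H(U+X'|Y')+H(U+X''|Y'')-H(U)\\
&=H(U+X|Y).
\end{align*}
The source at position $i$ enters $H(C+X^n|Y^n)$ only through the chain-rule term $H(C_i+X_i|Z_{\sim i},Y_i)$. Replacing one position at a time and using \eqref{Eq:Channel}, we see that it suffices to bound $\Delta$ for the source $(X'+X'',(Y',Y''))$. Its syndrome is $S'+S''$.

Let $f$ be the conditional density of $S'$ given its side information, relative to the uniform law on $G^n/\cC$. Put $L=\Delta^++n^{0.9}=o(w)$ and $f_1=f\cdot1\{f\le p^L\}$. By Lemma~\ref{Lemma:Conc}, the expected mass removed is negligible. The Fourier coefficients of $f_1$ are indexed by $u\in\cC^\perp$ and satisfy
\begin{equation*}
|\hat f_1(u)|\le1,\qquad \sum_u|\hat f_1(u)|^2\le p^L.
\end{equation*}
Adding $S''$ multiplies $|\hat f_1(u)|^2$ by $\prod_i|\E[\chi_{u_i}(X_i'')|Y_i'']|^2$, where $\chi_v$ is the character of $G$ indexed by $v$. This factor is independent of $f_1$. By the hypothesis on linear forms, its mean is at most $\theta^{|u|}$ for some $\theta<1$.

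The mean squared $L^2$ distance of the convolved $f_1$ from its average is therefore at most \eqref{Eq:Union} with $\cC^\perp$ in place of $\cC$. It follows that the conditional law of $S'+S''$ is at negligible expected variation distance $\tau$ from uniform. The alphabet has at most $p^{mn}$ elements, so the entropy deficit is $O(n\tau+\sqrt\tau)$, which is negligible.
\end{proof}

\subsection{Estimation of one symbol}

Fix a position, labeled $0$, and a character $\chi$ of $G$. Define
\begin{equation*}
\phi\defn\E[\chi(C_0)|Z_{\sim0}],\qquad q=q_\chi\defn\E|\phi|^2.
\end{equation*}
The extreme values of $q$ have the following meaning. If $q_\chi\ge1-\delta$, then $\chi(C_0)$ can be guessed with error probability $O(\delta)$, so
\begin{equation}\label{Eq:High}
H(\chi(C_0)|Z_{\sim0})=O(\delta^{1/2}).
\end{equation}
Suppose instead that $q_\chi\le\delta$ for every $\chi$ that is non-trivial on a subspace $W$. By Fourier inversion, the posterior of $C_0$ is within expected variation distance $O(\delta^{1/2})$ of its average over translations by $W$. So
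\begin{equation}\label{Eq:Low}
H(C_0|Z_{\sim0},C_0/W)\ge\dim W-O(\delta^{1/4}).
\end{equation}

Put $N_i=(X_i,Y_i)$. By Bayes' rule and linearity of the code, $\phi=\chi(C_0)\,g$, where
\begin{equation}\label{Eq:g}
g=\frac{\sum_{c\in\cC}\chi(c_0)\prod_{i\ne0}P_{XY}(X_i-c_i,Y_i)}{\sum_{c\in\cC}\prod_{i\ne0}P_{XY}(X_i-c_i,Y_i)}
\end{equation}
depends only on the independent variables $(N_i)_{i\ne0}$. We have $\E g=\E[\phi\,\overline{\chi(C_0)}]=q$ and $\E|g|^2=q$. Let $g=\sum_Jg_J$ be the orthogonal (Efron--Stein) decomposition, indexed by sets $J$ of positions other than $0$. The terms with $J\neq\emptyset$ have total squared norm $q(1-q)$. Define $\kappa\le\frac12$ by
\begin{equation}\label{Eq:kappa}
\sum_{J\ne\emptyset}\frac{\|g_J\|_2^2}{|J|+1}=\kappa\,q(1-q),
\end{equation}
with $\kappa=0$ when $q\in\{0,1\}$.

We next show that $\kappa$ is small at both extremes. Near $q=1$ this is a small-set argument of the kind used in \cite{AS,PR}. Near $q=0$ the function $g$ need not be concentrated on a small set, and we use the disclosed source instead.

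\begin{lemma}\label{Lemma:Spectrum}
There is a constant $K$, depending only on the source and $\epsilon$, such that $\kappa\le K/k$ whenever $k\ge1$ and either $1-q\le2^{-k}$ or $q^+\le2^{-k}$.
\end{lemma}

\begin{proof}
Write $f^{\le D}=\sum_{|J|\le D}f_J$. Hypercontractivity on finite product spaces \cite[Ch.~10]{OD} gives $\|f^{\le D}\|_4\le b^D\|f^{\le D}\|_2$, where $b$ depends only on the smallest positive probability of the source. By duality and H\"older's inequality,
\begin{equation}\label{Eq:Hyper}
\|f^{\le D}\|_2^2\le b^{2D}\|f\|_{4/3}^2\le b^{2D}\|f\|_1\|f\|_2.
\end{equation}

In the first case take $f=1-g$, so that $\|f\|_2^2=\E f=1-q$. Since $g$ is a convex combination of $p$th roots of unity, $|f|=O(\operatorname{Re}f)$. Thus $\|f\|_1=O(1-q)$, and \eqref{Eq:Hyper} gives $\|f^{\le D}\|_2^2=O(b^{2D}(1-q)^{3/2})$.

In the second case let $\cE$ be the random set of disclosed positions other than $0$. The variables $\cE$, $N_\cE$, and $\phi$ are functions of $Z_{\sim0}^+$, and $g=\phi\,\overline{\chi(C_0)}$. Hence
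\begin{equation*}
\E[g\,|\,\cE,N_\cE]=\E[\phi\,\overline{\phi^+}\,|\,\cE,N_\cE],
\end{equation*}
and the right side has $L^1$ norm at most $\sqrt{qq^+}$. Averaging the left side over $\cE$ gives $f\defn\sum_J\epsilon^{|J|}g_J$. So $\|f\|_1\le\sqrt{qq^+}$ and $\|f\|_2\le\sqrt q$. By \eqref{Eq:Hyper},
\begin{equation*}
\|g^{\le D}\|_2^2\le\epsilon^{-2D}\|f^{\le D}\|_2^2\le(b/\epsilon)^{2D}q\sqrt{q^+}.
\end{equation*}
Also $q\le q^+\le\frac12$, by Jensen's inequality.

In both cases, splitting the sum in \eqref{Eq:kappa} at $|J|=D$ yields $\kappa\le O((b/\epsilon)^{2D}2^{-k/2})+1/(D+1)$. Take $D$ to be the integer part of a small multiple of $k$.
\end{proof}

\section{Reed--Muller parity-check matrices}\label{Sect:RM}

We use the following standard facts \cite{DGM}. The code $\RM(d,\ell)$ is invariant under invertible affine maps of $\F_p^\ell$, and its restriction to a flat of dimension $\ell'$ is $\RM(d,\ell')$. Its dual is $\RM(\ell(p-1)-d-1,\ell)$, and its minimum distance is within a factor $p$ of $p^{\ell-d/(p-1)}$.

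Counting monomials shows that the redundancy is $P(\xi_1+\cdots+\xi_\ell>d)$, where the $\xi_i$ are independent and uniform on $\{0,\ldots,p-1\}$. The atoms of this sum are $O(\ell^{-1/2})$. Hence every limiting redundancy is attainable, and changing $\ell$ by $k\le\ell/2$ with $d$ fixed changes the redundancy by $O(k/\sqrt\ell)$. A limiting redundancy in $(0,1)$ forces $d=\ell(p-1)/2+O(\sqrt\ell)$.

Below we keep the degrees fixed and call $\prod_j\RM(d_j,t)$ the code at \emph{level} $t$. Position $0$ is the origin. By affine invariance, statements about this position hold for every position.

\subsection{Change of level}

The next lemma is the nesting argument of Reeves and Pfister \cite{RP,RPq}, with the averaging over subspaces of Abbe and Sandon \cite{AS2}. We apply it to one character at a time, so that no symmetry of the source is needed.

\begin{lemma}\label{Lemma:Odds}
For any source and character, the values of $q$ and $\kappa$ at successive levels satisfy
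\begin{equation*}
q_t(1-q_{t+1})\le\kappa_t\,q_{t+1}(1-q_t).
\end{equation*}
In particular, the odds $q_t/(1-q_t)$ at least double at each level.
\end{lemma}

\begin{proof}
Work at level $t+1$. For each hyperplane $B$ through the origin, the level-$t$ estimator applied to the outputs in $B\setminus\{0\}$ equals $\chi(C_0)g^B$, where $g^B$ is a copy of \eqref{Eq:g}. Let $h$ be the average of $g^B$ over a uniformly chosen $B$. Then $\E h=q_t$.

The component $g^B_J$ vanishes unless $J\subseteq B$. Since $0\notin J$, this event has probability at most $p^{-\dim\operatorname{span}J}\le1/(|J|+1)$. By the Cauchy--Schwarz inequality, $\|h_J\|_2^2\le\E_B\|g_J^B\|_2^2/(|J|+1)$. Summing over $J$ gives
\begin{equation*}
\E|h|^2\le q_t^2+\kappa_tq_t(1-q_t).
\end{equation*}
The product $\chi(C_0)h$ is a function of $Z_{\sim0}$. Therefore $q_t=\E[\overline{\phi_{t+1}}\,\chi(C_0)h]$, and so $q_t^2\le q_{t+1}\E|h|^2$. Combining the two bounds proves the lemma.
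\end{proof}

\subsection{The rate penalty}

\begin{proof}[Proof of Theorem~\ref{Thm:Entropy}]
We may assume that $\ell$ is large. For a subspace $V$, let $q_\chi^V$ denote the value of $q_\chi$ for the source $(X,(Y,X/V))$. The channel outputs of this source are equivalent to $(Z_i,C_i/V)$.

Put $\delta=\ell^{-2}$. By Lemma~\ref{Lemma:Odds}, each $q^V_\chi$ lies in $(\delta,1-\delta)$ at only $O(\log\ell)$ levels. The number of pairs $(V,\chi)$ is bounded, so there is a level $t\le\ell$, with $\ell-t=O(\log\ell)$, at which none of them lies in this interval. Partitioning $\F_p^\ell$ into parallel flats of dimension $t$ shows that $H(C|Z)$ per position is at most its value at level $t$. The redundancies at the two levels differ by $O(\eta)$. In view of \eqref{Eq:Upper} and the identity $H(S|Y^n)=nH(X|Y)-H(C|Z)$, it suffices to prove the lower bound in \eqref{Eq:Entropy} at level $t$. We now work at that level and write $n$ for its length.

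Start with $W=G$. As long as some $\chi$ that is non-trivial on $W$ has $q_\chi^W\ge1-\delta$, replace $W$ by $W\cap\ker\chi$. By \eqref{Eq:High} at every position, such a step lowers $H(C|Z,C/W)$ by $O(n\delta^{1/2})$. After at most $m$ steps we reach a subspace $W$ with
\begin{equation}\label{Eq:Descent}
H(C|Z)\le H(C|Z,C/W)+O(n\delta^{1/2})
\end{equation}
and with $q^W_\chi\le\delta$ for every $\chi$ that is non-trivial on $W$. For this subspace,
\begin{align*}
\tfrac1nI(C;Z|C/W)&\stackrel{(a)}{\ge}I(C_0;Z_0|Z_{\sim0},C/W)\\
&=H(C_0|Z_{\sim0},C/W)-H(C_0|Z,C/W)\\
&\stackrel{(b)}{\ge}\dim W-H(X|Y,X/W)-O(\delta^{1/4}).
\end{align*}
Here (a) follows from the chain rule, since the channel is memoryless and conditioning reduces the entropy of $Z_i$. Step (b) uses \eqref{Eq:Low} for the source $(X,(Y,X/W))$, and the fact that $C_0$ and $X_0$ determine each other given $Z_0$.

Since $H(C|C/W)=\dim(\cC\cap W^n)=n(\dim W-r(W))$, the last bound and \eqref{Eq:Descent} give
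\begin{equation*}
\tfrac1nH(C|Z)\le H(X|Y,X/W)-r(W)+O(\eta).
\end{equation*}
Hence $\frac1nH(S|Y^n)\ge\Phi(W)-O(\eta)$, which proves \eqref{Eq:Entropy}.

To obtain \eqref{Eq:Equiv}, write $H(X^n/A\,|\,S,Y^n)$ as
\begin{equation*}
nH(X/A\,|\,Y)+H(S|Y^n,X^n/A)-H(S|Y^n)
\end{equation*}
and apply \eqref{Eq:Entropy} to the last two terms. In the minimum for the source $(X,(Y,X/A))$, replacing $V$ by $V\cap A$ leaves the entropy unchanged and does not increase $r$. So that minimum may be restricted to $V\subseteq A$.
\end{proof}

\subsection{Faster decay inside the regions}

From here on, we make the assumptions stated before Theorem~\ref{Thm:Packing}.

\begin{lemma}\label{Lemma:Fast}
(i) If $0$ is the only minimizer of $\Phi$, then distinct channel inputs have distinct output laws, and $\Gamma\le np^{-a\sqrt\ell\log\ell}$ for some $a>0$ and all large $\ell$.

(ii) If $G$ is the only minimizer of $\Phi$, then no non-zero linear form in $X$ is a function of $Y$, and the same bound holds for $\Delta$.
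\end{lemma}

\begin{proof}
Let $k=\lfloor\epsilon\sqrt\ell\rfloor$. Passing to the erased or disclosed source and changing the level by at most $3k$ changes $\Phi$ by $O(\epsilon)$. We fix $\epsilon$ so small that the minimizer remains the only one, with a fixed margin.

(i) If two inputs differing by $v\neq0$ had the same output law, the line $V$ spanned by $v$ would have $H(X|Y,X/V)=1>r(V)$. This would give $\Phi(V)<\Phi(0)$, so the first claim holds.

Work at level $\ell-2k$, of length $n'$, and let $\cE$ be the set of erased positions. As in step (a) above,
\begin{equation*}
\Gamma^-\ge I(C;Z_\cE|Z_{\cE^c},\cE)\ge\epsilon n'\,I(C_0;Z_0|Z_{\sim0}).
\end{equation*}
Theorem~\ref{Thm:Entropy} gives $\Gamma^-=o(n')$, so $I(C_0;Z_0|Z_{\sim0})\to0$. The mutual information of the channel is continuous in the input law and, by the first claim, vanishes only at point masses. So the posterior of $C_0$ given $Z_{\sim0}$ approaches the set of point masses in probability, and $q_\chi\to1$ for every $\chi$.

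By Lemma~\ref{Lemma:Odds}, $1-q_\chi\le2^{-k}$ at all levels from $\ell-k$ upward. At those levels $\kappa\le K/k$ by Lemma~\ref{Lemma:Spectrum}. Applying Lemma~\ref{Lemma:Odds} $k$ more times gives $1-q_\chi\le(K/k)^k$ at level $\ell$. The bound on $\Gamma$ follows from \eqref{Eq:High} and $\Gamma\le nH(C_0|Z_{\sim0})$.

(ii) For a hyperplane $V\subset G$, the hypothesis gives $H(X/V\,|\,Y)>r(G)-r(V)\ge0$. This is the first claim.

Let $\chi$ be non-trivial. If $q^+_\chi>\frac12$ at level $\ell+2k$, then $q^+_\chi\ge1-2^{-k}$ at level $\ell+3k$. By \eqref{Eq:High}, the left side of \eqref{Eq:Equiv}, for the disclosed source at that level and $A=\ker\chi$, would be $o(1)$. The right side is bounded away from zero. So $q^+_\chi\le\frac12$ at level $\ell+2k$ for all large $\ell$.

Reading Lemma~\ref{Lemma:Odds} downward, we get $q_\chi\le q_\chi^+\le2^{-k}$ at all levels up to $\ell+k$. At those levels Lemma~\ref{Lemma:Spectrum} gives $\kappa\le K/k$ for the original source. Hence $q_\chi=O((K/k)^k)$ at level $\ell$. Finally, by the chain rule,
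\begin{equation*}
H(C+X^n|Y^n)\ge\sum_iH(C_i+X_i|Z_{\sim i},N_i)=nH(C_0|Z_{\sim0}).
\end{equation*}
The bound on $\Delta$ follows from \eqref{Eq:Channel} and from \eqref{Eq:Low} with $W=G$.
\end{proof}

\subsection{Low-weight words and completion of the proofs}

The following count uses the method of Kaufman, Lovett, and Porat \cite{KLP}.

\begin{lemma}\label{Lemma:Thin}
For every fixed $a>0$, both $\cC$ and $\cC^\perp$ are thin up to $np^{-a\sqrt\ell\log\ell}$.
\end{lemma}

\begin{proof}
Both codes lie in $\RM(d,\ell)^m$ for some $d=\ell(p-1)/2+O(\sqrt\ell)$. Their non-zero words therefore have weight at least $n^{1/2-o(1)}$. It suffices to show that $\RM(d,\ell)$ has $p^{o(w)}$ words of weight at most $w$, uniformly for $n^{1/3}\le w\le np^{-a\sqrt\ell\log\ell}$.

Let $j$ be the largest integer with $p^jw\le n/4$. Then $j\ge a\sqrt\ell\log\ell-O(1)$ and $p^{\ell-j}<4pw$. For a $j$-dimensional subspace $B$ of $\F_p^\ell$, put $c_B(x)=\sum_{y\in B}c(x+y)$. Since $\sum_{y\in\F_p}y^e=0$ for $0\le e<p-1$, the function $c_B$ is a polynomial on $\F_p^\ell/B$ of degree at most $d-j(p-1)$. By Hoeffding's inequality for the monomial count, such polynomials form a space of dimension at most
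\begin{equation*}
p^{\ell-j}\exp\bigl(-j^2/(3\ell)\bigr)\le w/\ell^2
\end{equation*}
for large $\ell$.

Suppose that $|c|\le w$. For a fixed $x$ and a uniformly random $B$, we have $c_B(x)\ne c(x)$ with probability at most $w(p^j-1)/(n-1)\le\frac14$. By a Chernoff bound and a union bound over $x$, there are $O(\ell)$ subspaces for which the majority value of $c_B(x)$ equals $c(x)$ at every $x$. These subspaces and the corresponding polynomials determine $c$. They can be specified with $O(\ell)(\ell^2+w/\ell^2)=o(w)$ digits.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{Thm:Packing} and \ref{Thm:Covering}]
For Theorem~\ref{Thm:Covering}, choose $\epsilon$ so small that the disclosed source also satisfies the hypothesis. Lemma~\ref{Lemma:Fast}(ii), applied to that source, gives $\Delta^+\le np^{-a\sqrt\ell\log\ell}$. Put $w=np^{-(a/2)\sqrt\ell\log\ell}$. Then $\Delta^+=o(w)$ and $w\ge n^{0.95}$ for large $\ell$. By Lemmas~\ref{Lemma:Thin} and \ref{Lemma:Amplify}(ii), $\Delta$ is negligible. Theorem~\ref{Thm:Packing} with $A=0$ follows in the same way from the erased source and parts (i).

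For general $A$, split the sequence into finitely many subsequences, on each of which we may assume $d_1\le\cdots\le d_m$. Let $G_j$ be the span of coordinates $j,\ldots,m$, so that $\cC=\sum_j\RM(d_j,\ell)\otimes G_j$. In a basis of $G/A$ adapted to the chain $(G_j+A)/A$, the image of $\cC$ in $(G/A)^n$ is again a product of RM codes, with degrees among the $d_j$. The syndrome of $X^n/A$ for this code is $X^n$ modulo $\cC+A^n$, which is a function of $S$. For the source $(X/A,Y)$ and this code, the value of $\Phi$ at $V/A$ is $\Phi(V)-r(A)$. So the case already proved applies.
\end{proof}

The exponent $\frac12$ in Theorem~\ref{Thm:Packing} cannot be raised. If $A=0$ and the source has full support, a single codeword of minimum weight forces an error probability of at least $\exp(-n^{1/2+o(1)})$.

\section{Translation of coding theorems}\label{Sect:Networks}

\subsection{Independent binning}

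Classical schemes bin several auxiliary variables independently. We first show that RM codes over any one prime field reproduce this.

Let $U_1,\ldots,U_s,Y$ be finite-valued, and let $\rho_1,\ldots,\rho_s>0$ be binning rates. Write $\rho(J)=\sum_{j\in J}\rho_j$. Let $\varphi_j$ be a uniformly random injection of the alphabet of $U_j$ into $\F_p^b$, with the $\varphi_j$ independent of each other and of $(U,Y)$. Form the source
\begin{equation*}
X=(\varphi_1(U_1),\ldots,\varphi_s(U_s))\in G=\F_p^{bs}
\end{equation*}
with side information $(Y,\varphi)$. Give redundancy $\rho_j/b$ to each of the $b$ coordinates in the $j$th group. The maps $\varphi$ play the role of a time-sharing variable.

\begin{lemma}\label{Lemma:Binning}
The following hold for all sufficiently large $b$.

(i) If $\rho(J)>H(U_J|U_{J^c},Y)$ for all $J\ne\emptyset$, then $0$ is the only minimizer of $\Phi$.

(ii) If $\rho(J)<H(U_J|Y)$ for all $J\ne\emptyset$, then $G$ is the only minimizer of $\Phi$.
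\end{lemma}

\begin{proof}
Fix $V\subseteq G$. Let $F_j\cong\F_p^b$ be the $j$th factor of $G$, put $t_j=b-\dim(V\cap F_j)$, and let $J=\{j:t_j<\sqrt b\}$. Two tuples $u,u'$ with $u_j\ne u_j'$ have the same image modulo $V$ with probability at most $p^{b-t_j}/(p^b-1)$. So $X/V$ and $\varphi$ determine $U_{J^c}$, except for a set of $\varphi$ of probability $O(p^{-\sqrt b})$. Also, $V$ contains $\bigoplus_j(V\cap F_j)$. Thus, uniformly in $V$,
\begin{align*}
H(X/V\,|\,Y,\varphi)&\ge H(U_{J^c}|Y)-O(p^{-\sqrt b}),\\
r(V)&\ge(1-b^{-1/2})\rho(J).
\end{align*}

(i) We have $\Phi(0)=H(U|Y)$. If $J\ne\emptyset$, the two bounds give $\Phi(V)>\Phi(0)$. If $J=\emptyset$ and $V\ne0$, the same conclusion follows from the first bound and $r(V)\ge\min_j\rho_j/b$.

(ii) We have $\Phi(G)=\sum_j\rho_j$. If $J^c\ne\emptyset$, the two bounds give $\Phi(V)>\Phi(G)$. If $J^c=\emptyset$ and $V\ne G$, then $r(V)\ge\Phi(G)-O(b^{-1/2})$ and some $t_j\ge1$. Since $H(U_j|Y)>0$, some value of $Y$ is compatible with two tuples that differ in coordinate $j$. Their images modulo $V$ differ with probability at least $\frac13$. So $H(X/V\,|\,Y,\varphi)$ is bounded below by a positive constant independent of $b$ and $V$, and again $\Phi(V)>\Phi(G)$.
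\end{proof}

\subsection{Acyclic networks}

Conditions (i) and (ii) are the two on which the random-binning method of Yassaee, Aref, and Gohari \cite{OSRB} rests. The translation below follows their argument.

Consider finitely many nodes that act in order, with all alphabets finite. Node $k$ observes $Y_k^n$ and then transmits $T_k^n$. The observation is generated memorylessly from the observations and transmissions of the earlier nodes. A \emph{single-letter scheme} consists of:
\begin{itemize}
\item a public time-sharing variable $Q$;
\item a vector $X\in\F_p^m$, divided into parts $X_{[k]}$ (possibly empty), one for each node;
\item for each $k$, a linear function $D_k=X_{[<k]}/A_k$ of the earlier parts, and a conditional law of $(X_{[k]},T_k)$ given $(D_k,Y_k,Q)$;
\item for each coordinate $j$, two redundancies $0<r_j\le r_j'<1$.
\end{itemize}
We call the scheme \emph{feasible} if two conditions hold for each $k$. First, the source $(X_{[<k]},(Y_k,Q))$ and the subspace $A_k$ satisfy the hypothesis of Theorem~\ref{Thm:Packing} at the redundancies $r_j$. Second, the source $(X_{[k]},(D_k,Y_k,Q))$ satisfies the hypothesis of Theorem~\ref{Thm:Covering} at the redundancies $r'_j$.

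The scheme is operated as follows. Coordinate $j$ is assigned two nested RM codes, with limiting redundancies $r_j$ and $r_j'$. Its longer syndrome is drawn uniformly. The part that forms the shorter syndrome is made public, as is $Q^n$. The remaining part is a message of rate $r_j'-r_j+o(1)$, given to the node that owns coordinate $j$.

Node $k$ estimates $D_k^n$ from its observation and the public data. Using this estimate, it draws $X^n_{[k]}$ from the memoryless conditional law, further conditioned on its syndromes. (If that condition has probability zero, it acts arbitrarily.) This is the codeword distribution of \cite{Arikan}. It then draws $T_k^n$ memorylessly.

By the \emph{ideal law} we mean the law in which all sequences are i.i.d.\ according to the scheme, all estimates are correct, and all syndromes are computed from $X^n$.

\begin{theorem}\label{Thm:Network}
For a feasible scheme, the joint law of all sequences, estimates, and syndromes is at negligible variation distance from the ideal law.
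\end{theorem}

\begin{proof}
We use induction on the nodes. Suppose that the claim holds for all variables produced before node $k$. Generating $Y_k^n$ applies the same kernel under both laws and does not increase the distance. Under the ideal law, the estimate of $D_k^n$ errs with negligible probability by Theorem~\ref{Thm:Packing}.

Under the ideal law, $X_{[k]}^n$ depends on the past only through $(D_k^n,Y_k^n,Q^n)$. By Theorem~\ref{Thm:Covering} and Pinsker's inequality, its syndromes may be replaced by uniform ones, independent of the past, at negligible cost. Given the syndromes and the past, $(X_{[k]}^n,T_k^n)$ is drawn by the same kernel under both laws. This completes the induction.
\end{proof}

Error probabilities, and the information leaked given the public data, are averages over the public data. These data can therefore be fixed, as usual. We give four examples. The first three use Lemma~\ref{Lemma:Binning}, with a public rate $\rho_j$ and a total rate $\rho_j'=\rho_j+R_j$ for each auxiliary variable.

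\emph{Multiple access and interference.} Let the $U_j$ be independent and take $\rho'_j$ just below $H(U_j)$. A receiver that observes $Y$ decodes a set $\cD$ of messages if $\sum_{j\in J}R_j<I(U_J;Y|U_{\cD\setminus J})$ for all non-empty $J\subseteq\cD$. The same codes serve all receivers. With two variables per sender, this gives the Han--Kobayashi region.

\emph{Broadcast.} One node draws $(U_1,U_2)$. We need $\rho_j>H(U_j|Y_j)$, $\rho_j'<H(U_j)$, and $\rho_1'+\rho_2'<H(U_1,U_2)$. These give Marton's private-message region: $R_j<I(U_j;Y_j)$ and $R_1+R_2<I(U_1;Y_1)+I(U_2;Y_2)-I(U_1;U_2)$.

\emph{Wiretap.} Take $H(U|Y)<\rho<\rho'<H(U|Y_e)$, where $Y_e$ is the eavesdropper's output. Apply Theorem~\ref{Thm:Covering} with side information $(Y_e,\varphi)$, and then Theorem~\ref{Thm:Network}. The message is independent of $Y_e^n$ and the public data up to a negligible variation distance, so the unnormalized leakage is negligible. Every rate below $I(U;Y)-I(U;Y_e)$, and hence the secrecy capacity of every discrete memoryless wiretap channel, is attained with strong secrecy.

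\emph{Compute--forward.} Here no relabeling is used. Sender $j$ draws $X_j\in\F_p$ with $r_j'$ just below $H(X_j)$. The receiver can recover $X^n/A$ whenever the hypothesis of Theorem~\ref{Thm:Packing} holds at $r_j=H(X_j)-R_j\in(0,1)$. This is the simultaneous-decoding condition for random nested linear codes described in Sect.~\ref{Sect:Standard}.

\section{Summary}\label{Sect:Summary}

We have computed the rate penalty of RM parity checks over prime fields for every discrete memoryless source with a fixed number of terminals. We have also proved packing and covering lemmas in a form strong enough to be substituted into random-binning proofs.

The choice of frozen set matters. The binary polar code designed for the erasure channel of capacity $\frac12$ has a subcode of words $(v,v)$ of dimension $\frac38n+o(n)$. On the binary symmetric channel of the same capacity, a repeated bit carries less than $0.714$ bits. The equivocation, and with it the rate penalty, is then at least $0.018$ bits per symbol in the limit. So Theorem~\ref{Thm:Entropy} is false for polar frozen sets in general.

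What is given up in passing to the RM frozen set is successive cancellation decoding. Whether the decoding and sampling steps used here can be carried out efficiently is not settled by this work.

\end{document}
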